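\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dx}{\,dx}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\Div}{div}
\newcommand{\Divt}{\Div_{\!\top}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Partial regularity of stationary shapes and of the limits of $W^{1,\infty}$-steepest descent in two-phase shape optimisation with perimeter regularisation}
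\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that stationary shapes of perimeter regularised design problems with two non-degenerate materials have smooth interfaces outside a closed set of zero surface measure. No minimality is assumed. The dimension and the contrast are arbitrary, the state solves an elliptic system with a monotone Lipschitz nonlinearity, the data are smooth and the cost has quadratic growth. For the same problems we show, without a bound on the deformations, that steepest descent in the Lipschitz topology converges along subsequences to interfaces with integer multiplicity which are smooth on a dense open subset. If a filtering step is added, every accumulation point is a stationary shape.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} PDE constrained shape optimisation, $W^{1,\infty}$-steepest descent, stationary shapes, partial regularity, varifolds\\[2mm]
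\noindent\textbf{\textit{MSC subject classification:}} 35R35, 49N60, 49Q10, 49Q20

\section{Introduction}

In this article we ask what kind of shape is produced by steepest descent in the Lipschitz topology, a method whose convergence has been studied by Deckelnick, Herbert and Hinze in \cite{DHH23,DHH26}. We address this question for the optimal design problem
\begin{equation}\label{prob}
\min \J(\Omega):=\int_D j_\Omega(x,u,Du)\dx+P(\Omega),\qquad \Omega\in\mathcal S,
\end{equation}
in which $u\colon D\to\R^N$ is the weak solution of
\[
-\Div(A_\Omega Du)+g_\Omega(u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .
\]
Here $D\subset\R^d$, $d\ge2$, is a convex hold-all domain, $P$ is the perimeter relative to $D$, and $\mathcal S$ consists of the subsets of $D$ of finite perimeter. The subscript $\Omega$ means that one datum is used in $\Omega$ and another in $D\setminus\Omega$. The assumptions are listed in Section \ref{sec:prelim}. They cover mixtures of two conductors or two elastic materials, and hence the ersatz models in which a void is replaced by a weak material or a Dirichlet condition by an absorption term. A weight in front of $P$ can be absorbed into $j_\Omega$.

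The method moves the current shape by $\Omega^{k+1}=(\id+t_kV^k)(\Omega^k)$, where $t_k$ is an Armijo step size and
\begin{equation}\label{direction}
V^k\in\argmin\bigl\{\J'(\Omega^k)[V]\,:\,V\in W^{1,\infty}_0(D,\R^d),\ |DV|\le1\text{ a.e. in }D\bigr\}.
\end{equation}
A descent method cannot be expected to find a minimiser. In order to describe its limits one therefore needs a regularity theory that uses only the vanishing of the shape derivative. Under the assumptions of Section \ref{sec:prelim} our main results are the following.
\begin{itemize}
\item Every $\Omega\in\mathcal S$ with $\J'(\Omega)=0$ is equivalent to an open set whose boundary in $D$ is a $C^\infty$ hypersurface outside a relatively closed $\mathcal H^{d-1}$-null set, see Theorem \ref{regularity}.
\item For every initial shape, every subsequence of the iterates has a further subsequence whose boundaries converge to a stationary interface with integer multiplicity. On a dense open subset this interface is smooth and solves the optimality condition classically. The measure of its singular set is at most half of the perimeter lost in the limit, see Theorem \ref{conv2}.
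\item If a filtering step is added to the algorithm, no perimeter is lost and every accumulation point is a stationary shape, see again Theorem \ref{conv2}.
\end{itemize}
Section \ref{sec:examples} shows that neither bound on the singular set of a stationary interface can be improved.

Our starting point is \cite{DHH26}, which treats a semilinear equation with a Dirichlet condition on $\partial\Omega$ and no perimeter term. There it is shown that $\|\J'(\Omega^k)\|\to0$. For $d=2$ it is also shown that a subsequence converges to a stationary open set, provided that the accumulated deformations stay bounded in $W^{1,\infty}$. For problem \eqref{prob} we need neither this bound nor a restriction on the dimension, and we obtain regularity of the limit. On the other hand, both the perimeter term and the non-degeneracy of the two materials are essential for us, so the problem of \cite{DHH26} is not a special case of ours. All our regularity statements concern the interior of $D$.

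For \emph{minimisers} of costs of energy type, the regularity theory of \eqref{prob} goes back to Ambrosio and Buttazzo \cite{AB93} and Lin \cite{Lin93}, see also \cite{LK99,Arr16}. In the scalar case the singular set is known to have dimension less than $d-1$, \cite{DF15,FJ15}. These proofs rest on comparison with competitors. Fusco and Julin \cite{FJ15} also study conical critical points, but we know of no earlier partial regularity theorem for stationary shapes. Allard's regularity and compactness theorems \cite{All72} do not apply, because the first variation of the interface is the divergence of a possibly unbounded bulk stress and is not known to be a measure. The extension by Bourni and Volkmann \cite{BV16} needs a bound in terms of tangential derivatives integrated over the interface, and the one by Sch\"atzle \cite{Sch01} needs a mean curvature given by a Sobolev function.

The difficulty is that the stress is under control only where the interface is flat, while flatness persists only as long as the stress is under control. We obtain both by an induction over scales, in which a perturbed monotonicity formula replaces minimality. The resulting decay of the stress is fed into a regularity criterion for varifolds whose first variation is only measured against Lipschitz fields, Theorem \ref{allard}. Its proof adapts an oscillation estimate of De Philippis, Gasparetto and Schulze \cite{DGS24}. The energy decay near flat interfaces is the one used for minimisers, see \cite{FJ15}.

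To apply this theory to the algorithm we have to exclude diffuse limits of the boundaries. We do so by projecting onto hyperplanes, as in recent work on the Michael--Simon inequality \cite{FT26}; closely related estimates for concentrations are proved in \cite{GR26,DGPR26}. Our test fields combine Brenier maps, used in this role by Serre \cite{Ser18}, with a regularisation of Lasry--Lions type \cite{LL86}. Integrality then follows by the argument of Allard \cite{All86}, see also \cite{DDG18,DR18}. For background we refer to \cite{ADJ21} on shape optimisation and to \cite{AFP00,Sim83} on geometric measure theory.

\section{Preliminaries}\label{sec:prelim}
\subsection{Setting of the problem}

Let $D\subset\R^d$ be open, bounded and convex, and put $m:=d-1\ge1$. Sets that agree almost everywhere are identified, and $\Omega_k\to\Omega$ means that $\chi_{\Omega_k}\to\chi_\Omega$ in $L^1(D)$. For $\Omega\in\mathcal S$ we denote by $\partial^*\Omega$ the part of the reduced boundary that lies in $D$, so that $P(\Omega)=\Hm(\partial^*\Omega)$. We write $|DV|$ for the spectral norm, $\omega_m$ for the volume of the unit ball of $\R^m$, and $x=(x',x_d)$.

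For $i=0,1$ let $A_i$ be a linear map on $\R^{N\times d}$. Given a measurable set $E$ we put $A_E:=A_1$ in $E$ and $A_E:=A_0$ elsewhere, and we define $g_E$ and $j_E$ in the same way. We assume that there is $\lambda>0$ with
\begin{equation}\label{coercive}
\int_{\R^d}A_EDv:Dv\dx\ge\lambda\int_{\R^d}|Dv|^2\dx\quad\text{for all measurable }E\text{ and all }v\in H^1(\R^d,\R^N).
\end{equation}
By Korn's inequality this includes linear elasticity. The functions $f\colon\bar D\to\R^N$, $g_i\colon\R^N\to\R^N$ and $j_i\colon\bar D\times\R^N\times\R^{N\times d}\to\R$ are of class $C^\infty$ and satisfy
\begin{gather}
|Dg_i|\le c,\qquad Dg_i\,\xi\cdot\xi\ge0\quad\text{for all }\xi\in\R^N,\label{gest}\\
|j_i|+|j_{i,x}|\le c(1+|u|^2+|z|^2),\qquad |j_{i,u}|+|j_{i,z}|\le c(1+|u|+|z|).\label{jest}
\end{gather}
The state $u$ and the adjoint state $p$ belong to $H^1_0(D,\R^N)$ and solve
\begin{align}
\int_D A_\Omega Du:D\eta+g_\Omega(u)\cdot\eta\dx&=\int_Df\cdot\eta\dx,\label{state}\\
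\int_D A_\Omega D\eta:Dp+Dg_\Omega(u)\eta\cdot p\dx&=\int_Dj_u\cdot\eta+j_z:D\eta\dx\label{adj}
\end{align}
for all $\eta\in H^1_0(D,\R^N)$. Here $j_x,j_u,j_z$ are the derivatives of $j_\Omega$, with the material held fixed, at $(\cdot,u,Du)$. We denote the integral in \eqref{prob} by $\F(\Omega)$; it is defined for every measurable $\Omega\subset D$.

Let $V\in W^{1,\infty}_0(D,\R^d)$. If $|t|\,\|DV\|_{L^\infty}<1$, then $T_t:=\id+tV$ is a bi-Lipschitz map of $\bar D$ onto itself. Pulling \eqref{state} back by $T_t$ gives coefficients that depend smoothly on $t$ in $L^\infty$. The implicit function theorem and the usual adjoint calculation \cite{ADJ21} then yield
\begin{equation}\label{firstvar}
\F'(\Omega)[V]:=\frac{d}{dt}\F(T_t(\Omega))\Big|_{t=0}=\int_DS:DV+s\cdot V\dx,
\end{equation}
where $s:=j_x+Df^{\mathsf T}p$ and the stress $S$ is given by
\[
S:=\bigl(j_\Omega-A_\Omega Du:Dp+(f-g_\Omega(u))\cdot p\bigr)I+Du^{\mathsf T}(A_\Omega^*Dp-j_z)+Dp^{\mathsf T}(A_\Omega Du).
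\]
In particular,
\begin{equation}\label{Sest}
|S|+|s|\le c\bigl(1+|u|^2+|Du|^2+|p|^2+|Dp|^2\bigr).
\end{equation}
Bi-Lipschitz maps preserve reduced boundaries up to $\Hm$-null sets. Denoting the tangential divergence by $\Divt$, we thus have by the area formula
\begin{equation}\label{perexp}
\Bigl|P(T_t(\Omega))-P(\Omega)-t\int_{\partial^*\Omega}\Divt V\,d\Hm\Bigr|\le ct^2P(\Omega)\qquad\text{if }|DV|\le1,\ |t|\le\tfrac12 .
\end{equation}
Hence $\J'(\Omega)[V]=\F'(\Omega)[V]+\int_{\partial^*\Omega}\Divt V\,d\Hm$. The supremum of this expression over all $V$ with $|DV|\le1$ is denoted by $\|\J'(\Omega)\|$.

\begin{lemma}\label{apriori}
Problems \eqref{state} and \eqref{adj} have unique solutions, and $\|u\|_{H^1}+\|p\|_{H^1}+|\F(\Omega)|$ is bounded independently of $\Omega$. If $\Omega_k\to\Omega$, then $u_k\to u$ and $p_k\to p$ in $H^1$, $S_k\to S$ and $s_k\to s$ in $L^1$, and $\F(\Omega_k)\to\F(\Omega)$.
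\end{lemma}
\begin{proof}
By \eqref{coercive} and \eqref{gest} the operators in \eqref{state} and \eqref{adj} are Lipschitz and strongly monotone, uniformly in $\Omega$. Together with \eqref{jest} this gives the first assertion, as well as
\[
\|u_k-u\|_{H^1}\le c\|(A_{\Omega_k}-A_\Omega)Du\|_{L^2}+c\|g_{\Omega_k}(u)-g_\Omega(u)\|_{L^2}\to0 .
\]
By \eqref{gest}, \eqref{jest} and Vitali's convergence theorem, the residual of $p$ in the adjoint equation for $\Omega_k$ tends to zero in $H^{-1}$. Hence $p_k\to p$ in $H^1$. The remaining limits follow from Vitali's theorem as well.
\end{proof}

\subsection{Descent algorithm}

The following is the method of \cite[Algorithm 2.1]{DHH26}, applied to \eqref{prob}.

\begin{alg}[Steepest descent]\label{alg}
Fix $\gamma\in(0,1)$ and $\Omega^0\in\mathcal S$. For $k=0,1,2,\ldots$:\\[1mm]
1. Stop if $\J'(\Omega^k)=0$.\\[1mm]
2. Select a direction $V^k$ according to \eqref{direction}.\\[1mm]
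3. Let $t_k$ be the largest number in $\{\frac12,\frac14,\ldots\}$ with
\[
\J\bigl((\id+t_kV^k)(\Omega^k)\bigr)\le\J(\Omega^k)+\gamma t_k\J'(\Omega^k)[V^k].
\]
4. Put $\Omega^{k+1}:=(\id+t_kV^k)(\Omega^k)$.
\end{alg}

If the algorithm stops, we continue the sequence by its last element. Step 3 is justified in Lemma \ref{decrease}, and step 2 by the next lemma.

\begin{lemma}\label{weakcont}
Let $\Omega\in\mathcal S$. If $V_l\to V$ uniformly and $(V_l)$ is bounded in $W^{1,\infty}_0(D,\R^d)$, then $\J'(\Omega)[V_l]\to\J'(\Omega)[V]$. In particular the minimum in \eqref{direction} is attained, and $\J'(\Omega)=0$ as soon as $\J'(\Omega)$ vanishes on $C^1_c(D,\R^d)$.
\end{lemma}
\begin{proof}
The gradients converge weakly-$*$ in $L^\infty(D)$. So do the tangential gradients on any $C^1$ hypersurface, and finitely many such hypersurfaces cover $\partial^*\Omega$ up to arbitrarily small measure. The two consequences follow from the Arzel\`a--Ascoli theorem and from cutting off and mollifying, respectively.
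\end{proof}

Algorithm \ref{alg} preserves topology, so two pieces of the boundary may approach each other without cancelling. An optional filter removes such layers. Fix a probability density $\phi\in C^\infty_c(D)$ and put, for $0<r<1$,
\[
v_{\Omega,r}(x):=\int_D\chi_\Omega((1-r)x+ry)\phi(y)\,dy,\qquad \J_r(\Omega):=\int_0^1\J(\{v_{\Omega,r}>t\})\,dt .
\]
In the \emph{filtered algorithm}, step 4 is replaced by the choice of some $\Omega^{k+1}\in\mathcal S$ with
\begin{equation}\label{filter}
\J(\Omega^{k+1})\le\min\bigl\{\J\bigl((\id+t_kV^k)(\Omega^k)\bigr),\ \J_{2^{-1}}(\Omega^k),\ldots,\J_{2^{-k}}(\Omega^k)\bigr\}.
\end{equation}
Either the deformed set or a level set of one of the functions $v_{\Omega^k,2^{-l}}$ has this property.

\begin{lemma}\label{lem:filter}
The functional $\J_r$ is continuous with respect to $L^1$-convergence, and for every $\Omega\in\mathcal S$ we have $\limsup_{r\to0}\J_r(\Omega)\le\J(\Omega)$.
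\end{lemma}
\begin{proof}
The coarea formula gives
\[
\J_r(\Omega)=\int_0^1\F(\{v_{\Omega,r}>t\})\,dt+\int_D|\nabla v_{\Omega,r}|\dx .
\]
For functions with values in $[0,1]$ we have $\int_0^1|\{v>t\}\triangle\{w>t\}|\,dt=\|v-w\|_{L^1}$. By Lemma \ref{apriori} the first term is therefore a continuous function of $v_{\Omega,r}\in L^1(D)$. It remains to note that $\chi_\Omega\mapsto v_{\Omega,r}$ is continuous from $L^1(D)$ to $C^1(\bar D)$, that $v_{\Omega,r}\to\chi_\Omega$ in $L^1(D)$ as $r\to0$, and that $\int_D|\nabla v_{\Omega,r}|\dx\le(1-r)^{-m}P(\Omega)$.
\end{proof}

\section{Convergence of the descent algorithm}
\subsection{Global convergence}

We begin with the analogues of \cite[Lemma 3.1 and Theorem 3.2]{DHH26}. The perimeter bound allows us to replace the estimates used there by a compactness argument.

\begin{lemma}\label{decrease}
For all $L,\epsilon>0$ there is $t_*\in(0,\frac12]$ with the following property. If $P(\Omega)\le L$, $V\in W^{1,\infty}_0(D,\R^d)$, $|DV|\le1$ and $\J'(\Omega)[V]\le-\epsilon$, then
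\[
\J(T_t(\Omega))\le\J(\Omega)+\gamma t\J'(\Omega)[V]\qquad\text{for }0\le t\le t_* .
\]
\end{lemma}
\begin{proof}
Since $T_{t+h}=(\id+hV\circ T_t^{-1})\circ T_t$, the function $t\mapsto\F(T_t(\Omega))$ has the derivative $\F'(T_t(\Omega))[V\circ T_t^{-1}]$. In view of \eqref{perexp} it suffices to show that this derivative tends to $\F'(\Omega)[V]$ as $t\to0$, uniformly in $\Omega$ and $V$.

Consider admissible $\Omega_l,V_l$ and numbers $t_l\to0$, and put $R_l:=\id+t_lV_l$. Along a subsequence, $\Omega_l\to\Omega$ and $V_l\to V$ uniformly for some $\Omega$ and $V$. The maps $R_l$ are uniformly bi-Lipschitz and tend to the identity. Hence $R_l(\Omega_l)\to\Omega$, and $V_l\circ R_l^{-1}\to V$ weakly-$*$ in $W^{1,\infty}$. By Lemma \ref{apriori}, both $\F'(R_l(\Omega_l))[V_l\circ R_l^{-1}]$ and $\F'(\Omega_l)[V_l]$ converge to $\F'(\Omega)[V]$.
\end{proof}

\begin{thm}\label{conv1}
Let $(\Omega^k)_{k\in\N_0}$ be generated by Algorithm \ref{alg} or by its filtered version. Then $P(\Omega^k)$ is bounded and $\|\J'(\Omega^k)\|\to0$.
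\end{thm}
\begin{proof}
The values $\J(\Omega^k)$ decrease and $\F$ is bounded. Hence the perimeters are bounded and $\sum_kt_k\|\J'(\Omega^k)\|<\infty$. If $\|\J'(\Omega^k)\|\ge\epsilon$, then $t_k\ge t_*/2$ by Lemma \ref{decrease}, so this happens only finitely often.
\end{proof}

\subsection{Convergence to a stationary pair}

To describe limits of boundaries we use varifolds, see \cite{Sim83}. A \emph{varifold} in an open set $U\subset\R^d$ is a Radon measure $W$ on pairs $(x,n)$, where $x\in U$ and $n$ is a unit vector up to sign. Its \emph{weight} $\mu$ is the marginal in $x$, and its first variation is
\[
\delta W(X):=\int\Divt X\,dW,\qquad \Divt X=\Div X-n\cdot DX\,n,\qquad X\in C^1_c(U,\R^d).
\]
It is called \emph{stationary} if $\delta W=0$. It is called \emph{rectifiable} if $\mu=\theta\,\Hm\res M$ for a countably $m$-rectifiable set $M$ and $n$ is $W$-a.e.\ the normal of $M$ at $x$. In that case we identify $W$ with $\mu$ and put $\theta=0$ outside $M$. We shall repeatedly use the constancy theorem:
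\begin{itemize}
\item[(C)] A stationary varifold in a ball or in $\R^d$ that is supported in a hyperplane $T$ is a constant multiple of $\Hm\res T$.
\end{itemize}
For $T=\{x_d=0\}$ this follows by testing first with $\zeta(x)x_de_d$, which gives $n=\pm e_d$, and then with tangential fields.

\begin{defn}
A \emph{stationary pair} $(\Omega,\mu)$ consists of a set $\Omega\in\mathcal S$ and a rectifiable varifold $\mu=\theta\,\Hm\res M$ of finite mass in $D$ such that $\theta$ is integer valued, $\partial^*\Omega=\{\theta\text{ is odd}\}$ up to an $\Hm$-null set, and
\begin{equation}\label{statpair}
\int\Divt X\,d\mu+\F'(\Omega)[X]=0\qquad\text{for all }X\in C^1_c(D,\R^d).
\end{equation}
\end{defn}

By Lemma \ref{weakcont}, the shapes with $\J'(\Omega)=0$ correspond to the stationary pairs with $\theta\le1$. The next lemma provides small Lipschitz fields that stretch any surface of small area at a definite rate.

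\begin{lemma}\label{field}
Let $e$ be a unit vector, $\pi$ the orthogonal projection onto $e^\perp$, and $Z\subset\R^d$ compact. If $\ell>0$ and $\omega_m\ell^m>2\Hm(\pi Z)$, there is $Y\in C^\infty(\R^d,\R^d)$ with $|Y|\le\ell$, $|DY|\le1$ and
\[
\Divt Y\ge(n\cdot e)^2\chi_Z(x)\qquad\text{for all }(x,n).
\]
\end{lemma}
\begin{proof}
Identify $e^\perp$ with $\R^m$ and choose a nonempty bounded open set $O\supset\pi Z$ with $2|O|\le\omega_m\ell^m$. By \cite{Bre91,McC97} there is a convex function $\psi$ whose gradient transports the uniform distribution on $O$ to that on $B_\ell$, and whose Alexandrov Hessian satisfies $\det D^2\psi=|B_\ell|/|O|\ge2$ a.e.\ in $O$. We may take $\psi$ to be $\ell$-Lipschitz on $\R^m$.

Let $\bar h$ be the convex envelope of $h(y):=\frac12|y|^2-\psi(y)$. Since $h$ is superlinear, every $y$ is a convex combination $\sum_i\alpha_iy_i$ of points at which a supporting affine function of $\bar h$ at $y$ touches $h$. Therefore
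\[
\bar h(y+v)+\bar h(y-v)\le\sum_i\alpha_i\bigl(h(y_i+v)+h(y_i-v)\bigr)\le2\bar h(y)+|v|^2,
\]
so that $\bar h\in C^{1,1}$ and $0\le D^2\bar h\le I$. At $y_i$ the function $\psi$ is touched from above by a paraboloid with gradient $y_i-\nabla\bar h(y)$. Thus $|y_i-\nabla\bar h(y)|\le\ell$, and $Y_0(y):=y-\nabla\bar h(y)$ satisfies $|Y_0|\le\ell$ and $0\le DY_0\le I$.

For a.e.\ $y\in O$ the matrix $D^2h(y)$ has a negative eigenvalue, so that $h(y)>\bar h(y)$. Then $y$ is interior to a segment on which $\bar h$ is affine. Hence $\Div Y_0\ge1$ a.e.\ in $O$. Let $Y$ be a sufficiently fine mollification of $Y_0$, composed with $\pi$. Then $\Div Y\ge\chi_Z$, and $n\cdot DY\,n\le|\pi n|^2\Div Y$ because $DY\ge0$ and $DY\,e=0$.
\end{proof}

We also need the strong constancy lemma of \cite{All86}, and recall the proof from \cite{DDG18}.

\begin{lemma}\label{constancy}
Let $B'\subset\R^m$ be a ball and let $\nu_i\ge0$ be bounded in $L^1(B')$. Suppose that $|\int\nu_i\Div Y\,dy|\le\epsilon_i\|DY\|_{L^\infty}$ for all $Y\in C^1_c(B',\R^m)$, where $\epsilon_i\to0$. Then $(\nu_i)$ is precompact in $L^1_{loc}(B')$.
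\end{lemma}
\begin{proof}
Fix $0\le\zeta\in C^\infty_c(B')$. By the Hahn--Banach theorem, $\nabla(\zeta\nu_i)=\Div F_i+b_i$ with measures $F_i,b_i$ supported in $\spt\zeta$, where $F_i\to0$ and $b_i$ is bounded in total variation. Mollifying at sufficiently small scales, we may assume that all these objects are smooth. Then $\zeta\nu_i=h_i+k_i$ with $h_i=\Delta^{-1}\Div\Div F_i$ and $k_i=\Delta^{-1}\Div b_i$. The $k_i$ are convolutions of $b_i$ with a locally integrable kernel, hence precompact in $L^1_{loc}$. The $h_i$ tend to zero as distributions, and in measure by the weak $(1,1)$ estimate of Calder\'on and Zygmund. Since $h_i\ge-|k_i|$, their negative parts tend to zero in $L^1_{loc}$. Therefore $h_i\to0$ in $L^1_{loc}$.
\end{proof}

\begin{thm}\label{compact}
Let $\Omega_k\in\mathcal S$ have bounded perimeters and $\|\J'(\Omega_k)\|\to0$. Then there is a stationary pair $(\Omega,\mu)$ such that, along a subsequence, $\Omega_k\to\Omega$ and $\mu_k:=\Hm\res\partial^*\Omega_k\to\mu$ as varifolds in $D$.
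\end{thm}
\begin{proof}
Along a subsequence, $\Omega_k\to\Omega\in\mathcal S$ and $\mu_k$ converges to a varifold $W$ with weight $\mu\ge\Hm\res\partial^*\Omega$. By Lemma \ref{apriori} there are $\epsilon_k\to0$ with
\begin{equation}\label{almost}
\Bigl|\int\Divt X\,d\mu_k+\F'(\Omega)[X]\Bigr|\le\epsilon_k\|DX\|_{L^\infty}\qquad\text{for all }X\in C^1_c(D,\R^d).
\end{equation}
In particular $\delta W=-\F'(\Omega)$. Let $b(x,r)$ be the supremum of $\F'(\Omega)[X]$ over all $X\in C^1_c(B_r(x),\R^d)$ with $|DX|\le1$. For every constant matrix $S_0$ we have
\[
b(x,r)\le c\int_{B_r(x)}|S-S_0|\,dy+r\int_{B_r(x)}|s|\,dy .
\]
We take $S_0=S(x)$ for the absolutely continuous part of $\mu$ and $S_0=0$ for the singular part. The differentiation theorem for measures then gives
\begin{equation}\label{bsmall}
b(x,r)=o\bigl(\mu(B_r(x))\bigr)\quad\text{as }r\to0,\qquad\text{for }\mu\text{-a.e. }x .
\end{equation}

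\emph{Step 1: positive density.} Let $x\in\spt\mu$ satisfy \eqref{bsmall}; all balls in this step are centred at $x$. Choose $\zeta\in C^1_c(B_{2r},[0,1])$ with $\zeta=1$ on $B_r$ and $|\nabla\zeta|\le2/r$, and define $\ell$ by $\omega_m\ell^m=3\mu(B_{3r})$. For large $k$, Lemma \ref{field} applies to every compact $Z\subset\partial^*\Omega_k\cap B_r$. Inserting $X=\zeta Y$ into \eqref{almost} we obtain
\[
\int_Z(n\cdot e)^2\,d\mu_k\le\Bigl(1+\frac{2\ell}r\Bigr)\bigl(\epsilon_k+b(x,2r)\bigr)+\frac{2\ell}r\mu_k(B_{2r}).
\]
We sum over $e=e_1,\ldots,e_d$, take the supremum over $Z$ and let $k\to\infty$. This gives
\[
\mu(B_r)\le d\Bigl(1+\frac{2\ell}r\Bigr)b(x,2r)+\frac{2d\ell}r\mu(B_{3r}).
\]
If $\mu(B_r)=o(r^m)$, then $\ell=o(r)$ and hence $\mu(B_r)=o(\mu(B_{3r}))$. This forces $\mu(B_r)=o(r^d)$, which holds only on a $\mu$-null set. Thus $\mu$ has positive upper $m$-density $\mu$-a.e., and so it is concentrated on a set of $\sigma$-finite $\Hm$-measure.

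\emph{Step 2: rectifiability of the weight.} Let $Z\subset D$ be compact and purely unrectifiable with $\Hm(Z)<\infty$; this includes $\Hm$-null sets. By the Besicovitch--Federer projection theorem, $\Hm(\pi Z)=0$ for almost every $e$. For such $e$ we apply Lemma \ref{field} with $\ell\to0$ and use a fixed cutoff $\zeta\ge0$ that equals $1$ on $Z$. Since $\zeta Y\to0$ weakly-$*$ in $W^{1,\infty}$,
\[
\int\chi_Z(x)(n\cdot e)^2\,dW\le-\F'(\Omega)[\zeta Y]+\ell\int|\nabla\zeta|\,d\mu\to0 .
\]
Integration over $e$ gives $\mu(Z)=0$. Together with Step 1 this shows that $\mu=\theta\,\Hm\res M$ with $M$ countably rectifiable and $\theta>0$ on $M$.

\emph{Step 3: integrality and parity.} Let $W_x$ denote the distribution of $n$ given $x$. At $\mu$-a.e.\ $x$ the blow-ups of $W$ converge to $\theta(x)(\Hm\res T)\otimes W_x$, where $T$ is the tangent plane of $M$. This limit is stationary by \eqref{bsmall}, so (C) shows that $W$ is rectifiable. At $\mu$-a.e.\ $x$ the blow-ups of $\Omega$ converge as well, to a set $E$. It is a half-space bounded by $T$ if $x\in\partial^*\Omega$, and it is $\emptyset$ or $\R^d$ otherwise.

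Fix such a point, with $T=\{y_d=0\}$, and let $r_i\to0$. If $k_i$ grows fast enough, the sets $E_i:=(\Omega_{k_i}-x)/r_i$ converge locally to $E$, their boundaries converge as varifolds to $\theta(x)\Hm\res T$, and by \eqref{almost} and \eqref{bsmall}
\begin{equation}\label{blow}
\Bigl|\int_{\partial^*E_i}\Divt X\,d\Hm\Bigr|\le o(1)\|DX\|_{L^\infty}\qquad\text{for all }X\in C^1_c(B_2,\R^d).
\end{equation}
Let $B'$ be the unit ball of $\R^m$ and $M_i:=\partial^*E_i\cap(B'\times(-1,1))$. Then
\begin{equation}\label{tilt}
\int_{M_i}(1-n_d^2)\,d\Hm+\Hm\bigl(M_i\cap\{|y_d|\ge\tfrac12\}\bigr)\to0 .
\end{equation}
Let $\nu_i(y')$ be the number of points of $M_i$ above $y'$. By the area formula, $\nu_i\to\theta(x)$ as distributions, and $\int\nu_i\Div Y\,dy'=\int_{M_i}|n_d|\Div Y\,d\Hm$ for $Y\in C^1_c(B',\R^m)$. Take $X=\zeta(y_d)(Y(y'),0)$ in \eqref{blow}, where $\zeta\in C^1_c(-1,1)$ equals $1$ on $[-\frac12,\frac12]$. Using \eqref{tilt} we obtain the hypothesis of Lemma \ref{constancy}. Hence $\nu_i\to\theta(x)$ in $L^1_{loc}(B')$, and $\theta(x)$ is an integer.

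For a.e.\ $y'$ the function $\chi_{E_i}(y',\cdot)$ has exactly $\nu_i(y')$ jumps in $(-1,1)$, by the slicing theory of BV functions \cite[Section 3.11]{AFP00}. For $y'$ outside a set of vanishing measure, we have $\nu_i(y')=\theta(x)$ and, by \eqref{tilt}, $\chi_{E_i}(y',\cdot)=\chi_E(y',\cdot)$ on $\{\frac12<|y_d|<1\}$. Thus $\theta(x)$ is odd if and only if $x\in\partial^*\Omega$. Since $\mu\ge\Hm\res\partial^*\Omega$, the proof is complete.
\end{proof}

\section{Regularity of stationary shapes}
\subsection{A regularity criterion for varifolds}

Let $W$ be a varifold with weight $\mu$. Put $\varphi_r(z):=c_mr^{-m}(1-|z|^2/r^2)_+^2$, with $c_m$ chosen so that $\varphi_r$ has integral $1$ over hyperplanes through the origin. For balls whose closure lies in the domain of $W$ we define the scale invariant quantities
\begin{align*}
\Theta(x,r)&:=\int\varphi_r(y-x)\,d\mu(y),\\
a(x,r)&:=r^{-m}\sup\bigl\{\delta W(X)\,:\,X\in C^1_c(B_r(x),\R^d),\ |DX|\le1\bigr\}.
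\end{align*}
The triangle inequality shows that
\begin{equation}\label{shift}
\varphi_{(1-\sigma)r}(\cdot-y)\le(1-\sigma)^{-m-2}\varphi_r(\cdot-x)\qquad\text{if }|y-x|\le\sigma r,\ 0<\sigma<1 .
\end{equation}
For affine $h$ and $\psi\in C^2_c$ we shall use the identity
\begin{equation}\label{green}
\delta W(h\nabla\psi-\psi\nabla h)=\int h\,\Divt\nabla\psi\,dW .
\end{equation}
In this subsection $C$ denotes constants that depend only on $d$.

\begin{lemma}\label{mono}
Let $h$ be affine and non-negative on $\spt\mu\cap B_r(x)$. Then, for $0<\rho<r$,
\[
\int h\,\varphi_\rho(\cdot-x)\,d\mu\le\int h\,\varphi_r(\cdot-x)\,d\mu+C\bigl(|h(x)|+r|\nabla h|\bigr)\int_\rho^ra(x,t)\,\frac{dt}t .
\]
\end{lemma}
\begin{proof}
Let $x=0$ and $\psi_t(z):=-\frac{c_m}6t^{2-m}(1-|z|^2/t^2)_+^3$, so that $\nabla\psi_t=\varphi_tz$. A direct calculation gives
\begin{equation}\label{monoid}
t\,\partial_t\varphi_t=-\Divt\nabla\psi_t+4c_mt^{-m-2}(1-|z|^2/t^2)_+(n\cdot z)^2 .
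\end{equation}
We multiply by $h$, integrate with respect to $W$, drop the last term and use \eqref{green}. The gradient of $h\nabla\psi_t-\psi_t\nabla h$ is bounded by $Ct^{-m}(|h(0)|+t|\nabla h|)$, so the claim follows on integrating in $t$.
\end{proof}

\begin{lemma}\label{rigid}
Let $W$ be a stationary varifold in $\R^d$ with $\limsup_{r\to\infty}\Theta(0,r)\le1$. If the set $Z:=\{x:\lim_{r\to0}\Theta(x,r)\ge1\}$ has positive $\Hm$-measure, then $W$ is supported in a hyperplane.
\end{lemma}
\begin{proof}
By \eqref{monoid} the functions $\Theta(x,\cdot)$ are non-decreasing, and by \eqref{shift} they are bounded by $1$. For $x\in Z$ they are therefore constant. Then \eqref{monoid} gives $n\cdot(y-x)=0$ for $W$-a.e.\ $(y,n)$. The set $Z$ contains $d$ points that span a hyperplane $T$. Using these points as $x$, we find $n\perp T$ and $y\in T$ for $W$-a.e.\ $(y,n)$.
\end{proof}

\begin{thm}\label{allard}
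There is $\epsilon_1=\epsilon_1(d)\in(0,\frac12)$ with the following property. Let $\mu$ be a rectifiable varifold in $B_1$ with $\theta\ge1$ $\mu$-a.e.\ and $0\in\Gamma:=\spt\mu$. Suppose that
\[
\Theta(x,r)\le1+\epsilon_1,\qquad a(x,r)\le\epsilon_1r^{1/2}\qquad\text{whenever }\bar B_r(x)\subset B_1 .
\]
Then $\Gamma$ is a $C^{1,1/4}$ hypersurface near the origin, and $\theta\ge1$ holds $\Hm$-a.e.\ on $\Gamma$.
\end{thm}
\begin{proof}
In the first two steps we replace the two displayed bounds by
\begin{equation}\label{weakhyp}
\Theta(x,r)\le\tfrac32,\qquad a(x,r)\le Kr^{1/2}\qquad\text{whenever }\bar B_r(x)\subset B_1 .
\end{equation}
Let $h$ be as in Lemma \ref{mono}. Sending $\rho\to0$ there, first at points with a tangent plane and density at least $1$, and then approximating, we obtain for every $x\in\Gamma$
\begin{equation}\label{meanvalue}
h(x)\le\int h\,\varphi_r(\cdot-x)\,d\mu+CKr^{1/2}\bigl(|h(x)|+r|\nabla h|\bigr).
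\end{equation}
In particular,
\begin{equation}\label{lower}
\Theta(x,r)\ge1-CKr^{1/2}\qquad\text{for all }x\in\Gamma,
\end{equation}
which already proves the last assertion of the theorem.

\emph{Step 1: decay of the oscillation.} Fix $\sigma\in(0,\frac12)$ with $(1-\sigma)^{-m-2}\le\frac76$. For $x\in\Gamma$ let $l_-$ and $l_+$ be the infimum and the supremum of $y_d$ over $\Gamma\cap B_r(x)$, and put $\osc(x,r):=l_+-l_-$. Given $y,z\in\Gamma\cap B_{\sigma r}(x)$, we apply \eqref{meanvalue} with radius $(1-\sigma)r$, at $y$ to $h(\xi)=\xi_d-l_-$ and at $z$ to $h(\xi)=l_+-\xi_d$. Adding the results and using \eqref{shift} we find
\[
\osc(x,r)+y_d-z_d\le\tfrac76\,\Theta(x,r)\osc(x,r)+CKr .
\]
Thus $\osc(x,\sigma r)\le\frac34\osc(x,r)+CKr$. Suppose that $|y_d|\le\epsilon$ on $\Gamma$. Iterating from $r=\frac14$ we obtain $\alpha=\alpha(d)>0$ with
\begin{equation}\label{holder}
|y_d-z_d|\le C(\epsilon+K)|y-z|^\alpha\qquad\text{for all }y,z\in\Gamma\cap B_{1/2}.
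\end{equation}

\emph{Step 2: improvement of flatness.} We claim that there are $\epsilon_2,q\in(0,\frac14)$ and $C_0$, depending only on $d$, with the following property. If \eqref{weakhyp} holds with $K=\epsilon^2$ for some $\epsilon\le\epsilon_2$, and if $|y\cdot e|\le\epsilon$ on $\Gamma$ for a unit vector $e$, then there is a unit vector $e'$ with
\begin{equation}\label{improve}
|e'-e|\le C_0\epsilon,\qquad |y\cdot e'|\le q^{5/4}\epsilon\quad\text{on }\Gamma\cap B_q .
\end{equation}
It suffices to verify \eqref{improve} along a subsequence of any sequence $\mu_k$ that satisfies these hypotheses with $e=e_d$ and $\epsilon=\epsilon^{(k)}\to0$. By (C) and \eqref{lower}, a subsequence converges to a positive multiple of the hyperplane $\{y_d=0\}$. Every point of this hyperplane in $B_1$ is thus a limit of points of $\Gamma_k$. By \eqref{holder}, a further subsequence of the sets $\{(y',y_d/\epsilon^{(k)}):y\in\Gamma_k\cap B_{1/2}\}$ converges in the Hausdorff distance to the graph of a continuous function $w$ on $\{|y'|\le\frac12\}$. We have $|w|\le1$, $w(0)=0$ and
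\begin{equation}\label{unif}
\sup_{y\in\Gamma_k\cap B_{1/2}}\bigl|y_d/\epsilon^{(k)}-w(y')\bigr|\to0 .
\end{equation}
For $\psi\in C^\infty_c(B_{1/2})$, identity \eqref{green} with $h=y_d$ gives
\[
\Bigl|\int y_d\,\Divt\nabla\psi\,d\mu_k\Bigr|\le c(\psi)(\epsilon^{(k)})^2 .
\]
We divide by $\epsilon^{(k)}$ and pass to the limit, using \eqref{unif} and the convergence of the varifolds. It follows that $w$ is harmonic. Hence $|\nabla w(0)|\le C$ and $|w(y')-\nabla w(0)\cdot y'|\le C|y'|^2$ for $|y'|\le\frac14$. Choose $q$ with $Cq^2\le\frac12q^{5/4}$. Then \eqref{improve} holds for large $k$, with $e'$ in the direction of $(-\epsilon^{(k)}\nabla w(0),1)$.

\emph{Step 3: initial flatness.} Let $\epsilon_3\in(0,\epsilon_2]$ be given and put $\rho:=\epsilon_1$. We claim that, if $\epsilon_1$ is small enough, then after a rotation
\begin{equation}\label{initial}
|y_d|\le\tfrac12\epsilon_3\rho\qquad\text{on }\Gamma\cap B_{2\rho}.
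\end{equation}
Indeed, take a sequence of varifolds satisfying the hypotheses of the theorem with $\epsilon_1\to0$, and dilate them by $1/\rho$. A subsequence converges to a stationary varifold in $\R^d$ with $\Theta\le1$. By \eqref{lower} the supports converge locally in the Hausdorff sense, and $\Theta(x,\cdot)\equiv1$ at every point of the limit support. This support contains $0$. It has positive $\Hm$-measure, because balls of radius $r$ have mass at most $Cr^m$. Now Lemma \ref{rigid} proves the claim.

\emph{Step 4: conclusion.} We may assume that $\epsilon_1\le\epsilon_3^2$. After rescaling, Step 2 applies with $\epsilon=\epsilon_3$ in $B_\rho(x)$ for every $x\in\Gamma\cap B_\rho$. It can be iterated, since dilation by $1/q$ replaces $\epsilon$ by $q^{1/4}\epsilon$ and $K$ by $q^{1/2}K$. We obtain unit vectors $e(x)$ with
\begin{equation}\label{taylor}
|e(x)-e_d|\le C\epsilon_3,\qquad |(y-x)\cdot e(x)|\le C\epsilon_3\rho^{-1/4}|y-x|^{5/4}\quad\text{for }y\in\Gamma\cap B_\rho(x).
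\end{equation}
We fix $\epsilon_3$ such that $C\epsilon_3\le\frac18$. Then $\Gamma\cap\{|y'|\le\frac\rho4,\,|y_d|\le\frac\rho4\}$ is a Lipschitz graph over a compact set $\Gamma'\ni0$.

Suppose that some $z'$ with $|z'|<\frac\rho8$ is not in $\Gamma'$. Let $x'$ be a nearest point of $\Gamma'$, so that $|x'|<\frac\rho4$, and let $x$ be the point of the graph above it. Any blow-up of $\mu$ at $x$ is stationary, and it is non-zero by \eqref{lower}. By \eqref{taylor} and the choice of $x'$ it is supported in one half of the hyperplane $e(x)^\perp$. This contradicts (C). Hence the graph is defined on all of $\{|y'|<\frac\rho8\}$, and by \eqref{taylor} it is of class $C^{1,1/4}$.
\end{proof}

\subsection{Decay of the bulk energy}

To apply Theorem \ref{allard} we need a decay rate for the stress. The first of the next two lemmas derives flatness from smallness of the first variation, with no rate assumed. The second turns flatness into decay. Half-spaces are not required to contain the origin in their boundary.

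\begin{lemma}\label{flat}
For every $\kappa>0$ there is $\delta_0\in(0,1)$ with the following property. Let $W$ be a varifold with
\[
\Theta(0,r)\le1+\delta_0,\qquad a(0,r)\le\delta_0\qquad\text{for }1\le r\le1/\delta_0,
\]
and let $E$ be a set of finite perimeter in $B_{1/\delta_0}$ with $\Hm\res\partial^*E\le\mu$ there. Then $|(E\triangle\mathbb H)\cap B_1|\le\kappa$ for some half-space $\mathbb H$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples with $\delta_0\to0$. Along a subsequence the varifolds converge to a stationary varifold in $\R^d$ with $\Theta(0,r)\le1$ for $r\ge1$. The sets converge locally to a set $E$ whose perimeter measure is at most the limit weight. If this perimeter measure vanishes, then $E$ is $\emptyset$ or $\R^d$. If not, Lemma \ref{rigid} applies because $\partial^*E\subset Z$, and $E$ is a half-space. In both cases $E$ agrees with a half-space in $B_1$, a contradiction.
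\end{proof}

Given $\Omega$ with its states $u$ and $p$, we put
\[
I_u(x,r):=\int_{B_r(x)}1+|u|^2+|Du|^2\,dy,\qquad I_p(x,r):=\int_{B_r(x)}|p|^2+|Dp|^2\,dy .
\]

\begin{lemma}\label{decay}
There are $\tau\in(0,\frac18)$ and $\kappa>0$, depending only on the data, such that
\[
\E(x,r):=r^{-m}\bigl(I_u(x,r)+\tau^dI_p(x,r)\bigr)
\]
satisfies $\E(x,\tau r)\le\tau^{1/2}\E(x,r)$ whenever $B_r(x)\subset D$, $r^2\le\tau^d$ and $|(\Omega\triangle\mathbb H)\cap B_r(x)|\le\kappa r^d$ for some half-space $\mathbb H$.
\end{lemma}
\begin{proof}
Let $v\in H^1(B_1,\R^N)$ solve $\Div(A_EDv)=0$. If $E$ is a half-space, then
\[
\sup_{B_{1/8}}|Dv|^2\le c\int_{B_1}|Dv|^2\dx
\]
with $c$ independent of the half-space, compare \cite{LN03}. Indeed, all tangential derivatives of $v$ solve the same system and are bounded in $H^1_{loc}$ by Caccioppoli's inequality. On either side the system determines the remaining derivatives, and the Sobolev embedding applies.

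It follows that there is $c_0$ such that for every $\tau\in(0,\frac18)$ we can find $\kappa>0$ with
\begin{equation}\label{homdecay}
\int_{B_\tau}|Dv|^2\dx\le c_0\tau^d\int_{B_1}|Dv|^2\dx\qquad\text{if }|(E\triangle\mathbb H)\cap B_1|\le\kappa .
\end{equation}
To see this, let $E_k\to\mathbb H$ in $B_1$ and let $v_k$ be solutions with mean zero and unit energy. Along a subsequence, $v_k\to v$ weakly in $H^1$ and strongly in $L^2$, and $v$ solves the system for $\mathbb H$. We have
\[
\Div\bigl(A_{E_k}D(v_k-v)\bigr)=\Div\bigl((A_{\mathbb H}-A_{E_k})Dv\bigr).
\]
Testing with $\zeta^2(v_k-v)$ for a cutoff $\zeta$ and using \eqref{coercive} gives $v_k\to v$ in $H^1_{loc}$, which proves \eqref{homdecay}. The same holds for $A_E^*$.

We now split $u$ in $B_r(x)$ into a solution of the homogeneous system and a function in $H^1_0(B_r(x),\R^N)$. By \eqref{state} the energy of the latter is at most $cr^2I_u(x,r)$. For $p$, \eqref{adj} and \eqref{jest} give the bound $cI_u(x,r)+cr^2I_p(x,r)$. Poincar\'e's inequality yields
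\[
\int_{B_{\tau r}(x)}|u|^2\,dy\le2\tau^d\int_{B_r(x)}|u|^2\,dy+cr^2\int_{B_r(x)}|Du|^2\,dy,
\]
and likewise for $p$. With a constant $c_1$ independent of $\tau$ we arrive at
\[
I_u(x,\tau r)\le c_1(\tau^d+r^2)I_u(x,r),\qquad I_p(x,\tau r)\le c_1(\tau^d+r^2)I_p(x,r)+c_1I_u(x,r).
\]
Hence $\E(x,\tau r)\le3c_1\tau\,\E(x,r)$, and we choose $\tau$ such that $3c_1\tau^{1/2}\le1$.
\end{proof}

\subsection{Partial regularity and the limits of the algorithm}

Let $(\Omega,\mu)$ be a stationary pair and $\Gamma:=\spt\mu\subset D$. We call $x\in\Gamma$ \emph{regular} if, near $x$, the set $\Gamma$ is an embedded $C^\infty$ hypersurface, $\mu=Q\,\Hm\res\Gamma$ for some $Q\in\N$, and $u$ and $p$ are smooth up to $\Gamma$ from either side. The other points of $\Gamma$ form the \emph{singular set} $\Sigma$, which is closed in $D$.

We shall use the piecewise Schauder estimate of Li and Nirenberg \cite{LN03} in the following local form. Let a $C^{1,\alpha}$ graph divide a ball into two parts. Let $A$ and $F$ be H\"older continuous on each part, $A$ coercive on $H^1_0$, and $h$ bounded. Then, in the interior of the ball, every $H^1$-solution of $\Div(ADv)=h+\Div F$ is of class $C^{1,\beta}$ up to the graph from either side, for some $\beta>0$.

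\begin{thm}\label{epsreg}
For every $Q\in\N$ there is $\epsilon>0$, depending only on $Q$ and the data, with the following property. Let $(\Omega,\mu)$ be a stationary pair, $x_0\in\Gamma$ and $\bar B_R(x_0)\subset D$. If
\[
\theta\ge Q\ \ \mu\text{-a.e. in }B_R(x_0),\qquad\Theta(x_0,R)\le(1+\epsilon)Q,\qquad\E(x_0,R)\le\epsilon,
\]
then $x_0$ is a regular point of multiplicity $Q$.
\end{thm}
\begin{proof}
In this proof $\Theta$ and $a$ refer to $\mu/Q$. In $B_R(x_0)$ this varifold has density at least $1$, and its weight dominates $\Hm\res\partial^*\Omega$. Take $\tau,\kappa$ from Lemma \ref{decay} and $\delta_0$ from Lemma \ref{flat}, decreased so that $\delta_0<\min\{\epsilon_1,1/Q\}$. Fix $\sigma\in(0,\frac12)$ with $(1-\sigma)^{-m-2}\le1+\delta_0/4$ and put $R':=(1-\sigma)R$. Below, $c$ depends only on these numbers and the data, and $\epsilon$ is chosen last.

Since $\omega_dR\le\E(x_0,R)\le\epsilon$, we may assume that $R^2\le\tau^d$. Let $x\in B_{\sigma R}(x_0)$. By \eqref{shift}, \eqref{statpair} and \eqref{Sest},
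\[
\Theta(x,R')\le1+\tfrac12\delta_0,\qquad\E(x,R')\le2\epsilon,\qquad a(x,r)\le c\,\E(x,r)\quad\text{for }r\le R' .
\]
Put $r_l:=\tau^l\delta_0R'$. We show by induction that
\begin{equation}\label{induction}
\E(x,r_l)\le2\epsilon\,\delta_0^{-m}\tau^{l/2}\qquad\text{for all }l\in\N_0 .
\end{equation}
This is clear for $l=0$. If it holds up to the index $l$, then
\begin{equation}\label{morrey}
\E(x,r)+a(x,r)\le c\,\epsilon\,(r/R)^{1/2}
\end{equation}
for $r_l\le r\le R'$, with $c$ independent of $l$. For these radii and small $\epsilon$ we have $a(x,r)\le\delta_0$, and Lemma \ref{mono} with $h=1$ gives
\begin{equation}\label{ratio}
\Theta(x,r)\le\Theta(x,R')+c\,\epsilon\le1+\delta_0 .
\end{equation}
As $r_l/\delta_0\le R'$, Lemma \ref{flat} applies at the scale $r_l$. Lemma \ref{decay} then yields \eqref{induction} for $l+1$.

Consequently \eqref{morrey} and \eqref{ratio} hold for all $x\in B_{\sigma R}(x_0)$ and $0<r\le R'$. For small $\epsilon$, Theorem \ref{allard} applies in $B_{\sigma R}(x_0)$ after rescaling. Near $x_0$ and in suitable coordinates, $\Gamma$ is thus the graph of a function $w\in C^{1,1/4}$. On this graph $Q\le\theta\le(1+\delta_0)Q<Q+1$, so that $\theta=Q$.

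It remains to improve the regularity. The function $\chi_\Omega$ is constant on either side of the graph. By \eqref{morrey} and Morrey's lemma, $u$ and $p$ are H\"older continuous near $x_0$. The piecewise Schauder estimate, applied first to $u$ and then to $p$, shows that $S$ is H\"older continuous on either side. Let $n$ be the upward normal and let $S^-$, $S^+$ be the traces from below and above. By \eqref{statpair} we have $\Div S=s$ away from $\Gamma$. For $X$ supported near $x_0$, \eqref{statpair} therefore becomes
\begin{equation}\label{weakEL}
Q\int_\Gamma\Divt X\,d\Hm+\int_\Gamma(S^--S^+)n\cdot X\,d\Hm=0 .
\end{equation}
Taking $X$ vertical we see that $\Div\bigl(\nabla w/\sqrt{1+|\nabla w|^2}\bigr)$ is H\"older continuous. Hence $w\in C^{2,\beta}$ for some $\beta>0$.

Now suppose that $w\in C^{l,\beta}$ with $l\ge2$. We flatten the graph, apply the piecewise estimate to tangential difference quotients, and solve the equations for the normal derivatives. This shows that $u$ and $p$ are piecewise $C^{l,\beta'}$ for some $\beta'>0$, and \eqref{weakEL} gives $w\in C^{l+1,\beta'}$. By induction $x_0$ is regular.
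\end{proof}

We can now prove our two main results.

\begin{thm}\label{regularity}
Let $(\Omega,\mu)$ be a stationary pair. Then $\Hm(\Gamma)<\infty$, and $\Omega$ is equivalent to an open set whose boundary in $D$ is contained in $\Gamma$. Moreover:
\begin{itemize}
\item[a)] The regular points are dense in $\Gamma$.
\item[b)] We have $\theta\ge2$ at $\Hm$-a.e.\ point of $\Sigma$, and $\Hm(\Sigma)\le\frac12\bigl(\mu(D)-P(\Omega)\bigr)$.
\item[c)] Near a regular point of even multiplicity, $\Gamma$ is a minimal hypersurface. Near a regular point of odd multiplicity $Q$ it bounds $\Omega$, and
\[
Q\,H+n\cdot(S^{\rm in}-S^{\rm out})n=0\qquad\text{on }\Gamma .
\]
Here $n$ is the outer normal, $H=\Divt n$, and $S^{\rm in}$, $S^{\rm out}$ are the traces of $S$ from $\Omega$ and from its complement.
\end{itemize}
In particular, if $\Omega\in\mathcal S$ and $\J'(\Omega)=0$, then $\Omega$ is equivalent to an open set whose boundary in $D$ is a $C^\infty$ hypersurface outside a relatively closed $\mathcal H^{d-1}$-null set.
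\end{thm}
\begin{proof}
The integrands of $I_u$ and $I_p$ belong to $L^1(D)$, and $\mu$ is rectifiable. By the density theorems for Hausdorff measures \cite[Chapter 2]{AFP00}, we have for $\Hm$-a.e.\ $x\in D$
\begin{equation}\label{good}
\E(x,r)\to0\quad\text{and}\quad\Theta(x,r)\to\theta(x)\qquad\text{as }r\to0 .
\end{equation}
If such a point lies in $\Gamma$ and has $\theta(x)\le1$, then Theorem \ref{epsreg} with $Q=1$ shows that it is regular and that $\theta(x)=1$. Hence $\theta\ge1$ $\Hm$-a.e.\ on $\Gamma$ and $\theta\ge2$ $\Hm$-a.e.\ on $\Sigma$. Thus $\Hm(\Gamma)\le\mu(D)$. By the parity condition, $\theta-\chi_{\partial^*\Omega}$ is non-negative, and it is at least $2$ where $\theta\ge2$. This proves b).

Since $|\Gamma|=0$ and $\chi_\Omega$ is constant on each component of $D\setminus\Gamma$, the set $\Omega$ is equivalent to a union of such components.

For a), let $U\subset D$ be an open set that meets $\Gamma$, and let $Q$ be the least integer with $\mu(U\cap\{\theta=Q\})>0$. There is a point $x\in U\cap\Gamma$ that satisfies \eqref{good} with $\theta(x)=Q$. By Theorem \ref{epsreg} it is regular.

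Assertion c) follows from \eqref{weakEL} and the parity condition. If $Q$ is even, the same material lies on both sides of $\Gamma$, so that $S$ has no jump. The last statement is the case $\mu=\Hm\res\partial^*\Omega$, in which the boundary of the open representative in $D$ is all of $\Gamma$.
\end{proof}

\begin{thm}\label{conv2}
Let $(\Omega^k)_{k\in\N_0}$ be generated by Algorithm \ref{alg} or by its filtered version from any $\Omega^0\in\mathcal S$, and put $\J_\infty:=\lim_k\J(\Omega^k)$. Every subsequence has a further subsequence along which $\Omega^k\to\Omega$, the states and adjoint states converge in $H^1$, and $\Hm\res\partial^*\Omega^k\to\mu$ as varifolds in $D$. The limit $(\Omega,\mu)$ is a stationary pair with all the properties stated in Theorem \ref{regularity}, and
\[
\Hm(\Sigma)\le\tfrac12\bigl(\J_\infty-\J(\Omega)\bigr).
\]
If $\J(\Omega)=\J_\infty$, then $\mu=\Hm\res\partial^*\Omega$ and $\J'(\Omega)=0$. For the filtered algorithm this is always the case.
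\end{thm}
\begin{proof}
The convergence follows from Theorems \ref{conv1} and \ref{compact} and Lemma \ref{apriori}. Since $\F(\Omega^k)\to\F(\Omega)$ along the subsequence,
\[
0\le\mu(D)-P(\Omega)\le\lim P(\Omega^k)-P(\Omega)=\J_\infty-\J(\Omega).
\]
Together with Theorem \ref{regularity} this gives the bound on $\Sigma$. If the right hand side vanishes, then $\mu=\Hm\res\partial^*\Omega$, and $\J'(\Omega)=0$ by Lemma \ref{weakcont}.

Finally, consider the filtered algorithm. If it stops, there is nothing to prove. Otherwise \eqref{filter} gives $\J_\infty\le\J_{2^{-l}}(\Omega^k)$ for $k\ge l$. We let first $k\to\infty$ and then $l\to\infty$. By Lemma \ref{lem:filter} we obtain $\J_\infty\le\J(\Omega)$.
\end{proof}

\section{Examples}\label{sec:examples}

We close with two examples. The first shows that the bounds of Theorem \ref{regularity} on the singular set are optimal. Let $D=(-1,1)^d$ and let $\mathcal C\subset[-\frac12,\frac12]$ be a Cantor set. Choose $w\in C^\infty(\R,[0,\frac12])$ with zero set $\mathcal C$, and put
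\[
f=0,\qquad g_0=g_1=0,\qquad j_0=0,\qquad j_1(x)=\Bigl(\frac{w'}{\sqrt{1+(w')^2}}\Bigr)'(x_1).
\]
Let $\Omega=\{x\in D:|x_d|<w(x_1)\}$, and let $\mu$ be the sum of the area measures of the two graphs $x_d=\pm w(x_1)$. Here $\F'(\Omega)[X]=\int_\Omega\Div(j_1X)\dx$. The upper graph with its upward normal and the lower graph with its downward normal both satisfy $H+j_1=0$. Hence $(\Omega,\mu)$ is a stationary pair. Its singular set is
\[
\Sigma=\{x\in D:x_1\in\mathcal C,\ x_d=0\},
\]
and $\theta=2$ there. If $\mathcal C$ has positive length, then $\Hm(\Sigma)=\frac12(\mu(D)-P(\Omega))>0$. If $\mathcal C$ has length zero and Hausdorff dimension one, then $\J'(\Omega)=0$ and $\Sigma$ has dimension $d-1$. The dimension bounds known for minimisers \cite{DF15,FJ15} therefore have no analogue for stationary shapes in our class.

The second example explains the role of \eqref{coercive}. Theorem \ref{regularity} uses the state and adjoint equations only locally, and as a local statement it fails when one material is a void. Let $D=(-1,1)^3$, $N=1$, $A_1=I$ and $A_0=0$, and let $f$, $g_i$ and $j_i$ vanish. On a vertical circular cylinder of radius $\rho$ put $u=p=\rho^{-1/2}x_3$. These functions are harmonic and have zero normal derivative on the lateral boundary, where
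\[
H+n\cdot S^{\rm in}n=\rho^{-1}-|\nabla u|^2=0 .
\]
Both the area and the Dirichlet energy of the cylinder in $D$ are of order $\rho$. Now let $\Omega$ be a union of such cylinders with disjoint closures which is dense in $D$, and let the sum of the radii be small. Then $\Omega$ has finite perimeter, $S$ is integrable, and \eqref{statpair} holds with $\mu=\mathcal H^2\res\partial^*\Omega$. However, $\spt\mu=D\setminus\Omega$ has positive volume.

\begin{thebibliography}{DGPR26}

\bibitem[AB93]{AB93} L.~Ambrosio and G.~Buttazzo. An optimal design problem with perimeter penalization. \emph{Calc. Var. Partial Differential Equations} 1 (1993), 55--69.

\bibitem[ADJ21]{ADJ21} G.~Allaire, C.~Dapogny and F.~Jouve. Shape and topology optimization. In \emph{Handbook of Numerical Analysis}, vol.~22, Elsevier, 2021, 1--132.

\bibitem[AFP00]{AFP00} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

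\bibitem[All72]{All72} W.~K. Allard. On the first variation of a varifold. \emph{Ann. of Math.} 95 (1972), 417--491.

\bibitem[All86]{All86} W.~K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.} 44 (1986), 1--28.

\bibitem[Arr16]{Arr16} A.~Arroyo-Rabasa. Regularity for free interface variational problems in a general class of gradients. \emph{Calc. Var. Partial Differential Equations} 55 (2016).

\bibitem[Bre91]{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem[BV16]{BV16} T.~Bourni and A.~Volkmann. An Allard type regularity theorem for varifolds with a H\"older condition on the first variation. \emph{Calc. Var. Partial Differential Equations} 55 (2016).

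\bibitem[DDG18]{DDG18} G.~De~Philippis, A.~De~Rosa and F.~Ghiraldin. Rectifiability of varifolds with locally bounded first variation with respect to anisotropic surface energies. \emph{Comm. Pure Appl. Math.} 71 (2018), 1123--1148.

\bibitem[DF15]{DF15} G.~De~Philippis and A.~Figalli. A note on the dimension of the singular set in free interface problems. \emph{Differential Integral Equations} 28 (2015), 523--536.

\bibitem[DGPR26]{DGPR26} G.~De~Philippis, L.~Gennaioli, A.~Pigati and F.~Rindler. Scale-invariant bounds on thin sets for measures satisfying a first-order PDE and the anisotropic Michael--Simon inequality. arXiv:2609.34573.

\bibitem[DGS24]{DGS24} G.~De~Philippis, C.~Gasparetto and F.~Schulze. A short proof of Allard's and Brakke's regularity theorems. \emph{Int. Math. Res. Not.} (2024).

\bibitem[DHH23]{DHH23} K.~Deckelnick, P.~J. Herbert and M.~Hinze. Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions. arXiv:2310.15078.

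\bibitem[DHH26]{DHH26} K.~Deckelnick, P.~J. Herbert and M.~Hinze. Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space. arXiv:2603.02812.

\bibitem[DR18]{DR18} A.~De~Rosa. Minimization of anisotropic energies in classes of rectifiable varifolds. \emph{SIAM J. Math. Anal.} 50 (2018), 162--181.

\bibitem[FJ15]{FJ15} N.~Fusco and V.~Julin. On the regularity of critical and minimal sets of a free interface problem. \emph{Interfaces Free Bound.} 17 (2015), 117--142.

\bibitem[FT26]{FT26} B.~Firester and R.~Tsiamis. The anisotropic Michael--Simon inequality. arXiv:2608.31164.

\bibitem[GR26]{GR26} L.~Gennaioli and F.~Rindler. Concentration phenomena and the Vanishing Mass Conjecture. arXiv:2608.20899.

\bibitem[Lin93]{Lin93} F.-H. Lin. Variational problems with free interfaces. \emph{Calc. Var. Partial Differential Equations} 1 (1993), 149--168.

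\bibitem[LK99]{LK99} F.-H. Lin and R.~V. Kohn. Partial regularity for optimal design problems involving both bulk and surface energies. \emph{Chinese Ann. Math. Ser. B} 20 (1999), 137--158.

\bibitem[LL86]{LL86} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55 (1986), 257--266.

\bibitem[LN03]{LN03} Y.~Y. Li and L.~Nirenberg. Estimates for elliptic systems from composite material. \emph{Comm. Pure Appl. Math.} 56 (2003), 892--925.

\bibitem[McC97]{McC97} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem[Sch01]{Sch01} R.~Sch\"atzle. Hypersurfaces with mean curvature given by an ambient Sobolev function. \emph{J. Differential Geom.} 58 (2001), 371--420.

\bibitem[Ser18]{Ser18} D.~Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018), 1209--1234.

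\bibitem[Sim83]{Sim83} L.~Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.

\end{thebibliography}
\end{document}
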